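# Gradient Descent Beyond the Stability Threshold Solves the Lasso in Linear Diagonal Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Large step sizes are believed to help generalization by restricting gradient descent (GD) to flat minima. With noisy labels this explanation runs out, since even the flattest minimum fits the noise. We show that for linear diagonal networks on non-centered data, GD can do much better at step sizes where no global minimum is stable. In sparse Gaussian regression, we prove that after a warmup from an essentially arbitrary initialization scale, full-batch GD converges to an orbit of period two. The orbit has exactly the support and signs of the true predictor. Its midpoint exactly solves a weighted Lasso problem, whose penalty is set by the step size, and attains the Lasso rate $k\log d/N$. For a fixed signal and noise level, the step size exceeds the stability threshold of every global minimum by a factor of order at least $\sqrt{N/\log d}$. No assumption is made on the trajectory.

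## 1. Introduction

Nacson et al. (2022) identified a mechanism by which the step size alone produces sparsity. GD with step size $\eta$ can settle only at minima whose sharpness, the top Hessian eigenvalue, is at most $2/\eta$. In a diagonal network with non-centered data, sharpness controls the $\ell_1$ norm of the predictor. The largest convergent step size therefore gives an interpolator of nearly minimal $\ell_1$ norm, even from an initialization deep in the kernel regime.

Their generalization guarantee needs noiseless labels, and it assumes that GD converges to a stable minimum. Proving that assumption would not address noise, because an interpolator of noisy labels cannot be sparse. So the basic question remains: can the step size do what an explicit $\ell_1$ penalty does, namely select the right features and ignore the noise, however long we train?

We show that it can. Least squares on the true support is a saddle point of the training loss, and small-step GD leaves it in order to fit the noise. Once $\eta$ passes the stability threshold of this saddle, GD oscillates around it. Because the features have nonzero mean, the oscillation shakes every coordinate, including the irrelevant ones. This drives the irrelevant weights to zero, much as a vibrating pivot stabilizes an inverted pendulum.

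Section 3 explains why minima cannot handle noise. Section 4 shows that, for any data, the two-cycles reached by GD solve a weighted Lasso problem. Section 5 contains the main theorem, on global convergence, exact support recovery and risk. Section 6 outlines its proof.

## 2. Preliminaries: Setup and Two-Cycles

**Notation.** Powers and $\circ$ act entrywise. On $\mathbb R^N$ we use the empirical inner product $\langle f,h\rangle=\hat{\mathbb E}fh$ and its norm, and $^*$ denotes the adjoint. The columns of $X\in\mathbb R^{N\times d}$ are the features $X_j$.

The network has parameters $\theta=(u_+,u_-)\in\mathbb R^{2d}$, predictor $\beta=u_+^2-u_-^2$ and loss $\mathcal L=\frac12\|X\beta-y\|^2$. At step size $\eta$, put
$$A=[X,-X],\qquad w=2\eta\theta^2,\qquad r=Aw-2\eta y,\qquad a=A^*r,\qquad G(w)=A\operatorname{diag}(w)A^* .$$
A prime denotes the next iterate. One GD step is
$$\theta'=\theta\circ(1-a),\qquad w'=w\circ(1-a)^2. \tag{1}$$
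At an interpolator the sharpness is $2\|G(w)\|/\eta$, so stability requires $\|G(w)\|\le1$.

**Definition 2.1.** A *two-cycle* is a pair $\theta\ne\theta'$ exchanged by (1), with $\|a\|_\infty<1$ at both points. Its *midpoint* is $\bar\beta=(\beta+\beta')/2$.

**Sparse regression.** The samples are independent, with $x\sim\mathcal N(\mu\mathbf 1,I_d)$, $\mu>0$, and $y=x^\top\beta^\star+\varepsilon$ for independent noise $\varepsilon\sim\mathcal N(0,\tau^2)$. The signal has support $S$ of size $k$, signs $s_i$, and $\|\beta^\star\|_2=1$. We write
$$\Sigma=I+\mu^2\mathbf 1\mathbf 1^\top,\qquad \mathcal E(\beta)=\tfrac12(\beta-\beta^\star)^\top\Sigma(\beta-\beta^\star),\qquad \psi=\sqrt{\log(16d/\delta)/N},$$
where $\mathcal E$ is the excess risk and $\delta$ is the failure probability.

**Learning procedure.** We start from $\theta_0=\alpha\mathbf 1$. The *warmup* to a peak $\bar\eta$ has stages $j=0,\dots,J$, each consisting of $L$ steps of size $\bar\eta(1+\gamma)^{j-J}$. Here $J$ is the least integer for which the first step size is at most $\gamma^3/(1+d\alpha^2)$.

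After each warmup step, every parameter is multiplied by an independent factor $e^U$, with $U$ uniform on $[-u,u]$. This *jitter* can be as small as any inverse polynomial in $N$. Like round-off error, it keeps GD from resting on an unstable point. After the warmup we run plain GD (1) forever, with a constant step size $\eta\le\bar\eta$ and no jitter.

## 3. Background: Minima and Label Noise

Gradient flow on this model converges to an interpolator. Its bias moves from $\ell_1$ to $\ell_2$ as $\alpha$ grows (Woodworth et al., 2020). Even et al. (2023) and Sanyal et al. (2026) describe how finite steps change the selected interpolator. Under noise, however, all interpolators share the following defects. The risk bound follows Muthukumar et al. (2020).

**Proposition 3.1.** *Let $\tau>0$ and $d\ge N\ge C(1+\mu^{-2})\log(16d/\delta)$, with $C$ an absolute constant. With probability at least $1-\delta$, every interpolator has at least $N$ nonzero entries, excess risk at least $\tau^2N/(36d)$, and sharpness at least*
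$$\mu^2\Big(\frac{\tau}{C\psi\sqrt{1+\mu^2}}-\sqrt k\Big).$$

For a fixed signal and noise level, no global minimum is therefore stable once $\eta\gg\psi$. The step sizes in our main theorem are of constant order.

Known routes to Lasso-like behavior in this model use other mechanisms. One is small initialization with early stopping (Vaškevičius et al., 2019; Berthier, 2025). Another is label noise injected throughout training (Pillaud-Vivien et al., 2022).

## 4. Two-Cycles Correspond to Weighted Lasso Solutions

**Theorem 4.1.** *Take any data. Suppose a GD trajectory whose coordinates never vanish converges to a two-cycle, and let $\Delta=X(\beta-\beta')/2$.*

*(i) The midpoint $\bar\beta$ minimizes*
$$\mathcal L(\beta)+\sum_j\lambda_j|\beta_j|,\qquad\text{where}\quad \lambda_j=\frac{\sqrt{1+4\eta^2\langle X_j,\Delta\rangle^2}-1}{2\eta}. \tag{2}$$

*(ii) Let $\hat\sigma^2$ be the largest empirical variance of a feature, and suppose $t=2\eta\hat\sigma^2\,\theta^\top\theta'\le1$. Then*
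$$\big(|\hat{\mathbb E}x_j|\sqrt{1-t}-\hat\sigma\sqrt t\,\big)\|\Delta\|\le|\langle X_j,\Delta\rangle|\le\|X_j\|\,\|\Delta\| .$$

To leading order $\lambda_j\approx\eta\langle X_j,\Delta\rangle^2$, which is the gradient penalty of Barrett and Dherin (2021) evaluated on the oscillation. Formula (2) is exact. Part (ii) shows the role of the mean: when the means dominate the standard deviations, the oscillation penalizes every coordinate.

## 5. When Does GD Reach a Sparse Cycle and Generalize?

We need a few quantities that depend only on $\beta^\star$ and $\mu$. Let $\Omega>\|\beta^\star\|_\infty$ solve $\mu^2\sum_i|\beta_i^\star|/(\Omega-|\beta_i^\star|)=1$, and set
$$q_j=\frac{\Omega}{\Omega-|\beta^\star_j|},\qquad \iota=\frac{\big|\sum_{i\in S}s_iq_i^2\big|}{k+\mu^{-2}},\qquad b^\star=\frac{\sum_i|\beta_i^\star|q_i^2}{(s\circ q_S^2)^\top\Sigma_{SS}^{-1}(s\circ q_S^2)+\sum_i|\beta_i^\star|q_i^4/\Omega}.$$
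We have $q_j=1$ off the support and $\sum_j(q_j-1)=\mu^{-2}$. Hence $1\le q_j\le\zeta:=1+\mu^{-2}$.

We assume $\iota<1$. This is the irrepresentable condition (Zhao and Yu, 2006) for the Lasso with weights $q_j^2$. If the rarer sign occurs $k'$ times in $\beta^\star$, the bound $\sum_Sq_i^2\le k+2\mu^{-2}+\mu^{-4}$ gives
$$1-\iota\ge\frac{2k'-\mu^{-2}-\mu^{-4}}{k+\mu^{-2}}.$$
So the assumption holds for **every signal containing both signs once $\mu>1$**.

Let $\kappa\ge2$ be an upper bound on $k$, $\mu$, $1/\mu$, $\tau$, $1/\min_S|\beta_i^\star|$ and $1/(1-\iota)$. Let $\beta^\circ$ be the least squares solution supported on $S$. Its stability threshold is
$$\eta^\circ=\frac1{2\,\|X\operatorname{diag}(|\beta^\circ|)X^*\|}.$$
With high probability, $\eta^\circ$ is within $\kappa^{O(1)}\psi$ of $\eta^\star=1/(2\Omega)$.

**Theorem 5.1.** *There are absolute constants $C,C_1,\dots,C_4$ for which the following holds. Let $\alpha>0$, $0<u\le1/N$ and $0<g\le\bar g\le\kappa^{-C_1}$. Let $\Pi\ge\max\{1/\bar g,\ \log(d/(\delta u)),\ |\log\alpha|\}$. Assume*
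$$\min\{N,d\}\ge\Pi^{C_4},\qquad \lambda:=g\,b^\star\ge\frac{9\tau\psi}{1-\iota}. \tag{3}$$
*Run the warmup with $\gamma=\Pi^{-C_2}$, $L=\lceil\Pi^{C_3}\rceil$ and $\bar\eta=(1+\bar g)\eta^\circ$. Then run plain GD with $\eta=(1+g)\eta^\circ$. With probability at least $1-\delta$:*

1. *GD converges at a linear rate to a two-cycle.*
2. *Both predictors on the cycle have exactly the support and signs of $\beta^\star$.*
3. *The midpoint $\bar\beta$ solves (2), with $0.99\,\lambda q_j^2\le\lambda_j\le1.01\,\lambda q_j^2$ for every $j$.*
4. *$\mathcal E(\bar\beta)\le C\zeta^4k\lambda^2$.*

*In particular, when $\tau>0$ the smallest admissible $g$ gives*
$$\mathcal E(\bar\beta)\le\frac{81\,C\zeta^4}{(1-\iota)^2}\cdot\frac{\tau^2k\log(16d/\delta)}{N}. \tag{4}$$

**The step size is a regularization parameter.** The penalty is proportional to the relative excess $g=\eta/\eta^\circ-1$. The rate (4) is the usual Lasso rate, which is minimax over $k$-sparse vectors (Raskutti et al., 2011). For $d=2N$ it tends to zero, while every interpolator has constant excess risk.

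**Range of validity.** The theorem allows $\kappa$ to be a small power of $N$. It allows $d$, $\alpha$ and $1/\alpha$ to be as large as $\exp(N^c)$, so it covers initializations deep in the kernel regime. The warmup has length polynomial in $\Pi$.

For a fixed signal, support recovery holds on an interval of step sizes whose relative width does not shrink with $N$. One may then take $g=\bar g$, so that the step size never decreases. The rate (4) requires tuning $g$, as the Lasso requires tuning its penalty.

**Connection to previous results.** Period-two orbits beyond the edge of stability (Cohen et al., 2021) are known for scalar and matrix factorization (Chen and Bruna, 2023; Ghosh et al., 2025). They have also been analyzed near smooth manifolds of minima (MacDonald et al., 2025; MacDonald and Vidal, 2026; Gan, 2026). Our orbit surrounds a saddle far from every global minimum, and we prove that GD reaches it from initialization.

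For diagonal networks, Zhang and Karbasi (2024) prove convergence at the edge of stability with one sample in two dimensions. Even et al. (2023) observe that non-centered data make the discretization effect more uniform across coordinates, but their convergence theorem needs smaller steps. Damian et al. (2023) and Berthier (2026) describe self-stabilization under assumptions on the trajectory. Qiao et al. (2024) obtain rates under noise for univariate ReLU networks, assuming that a stable and sufficiently optimized minimum is found. We know of no earlier proof that a large step size makes full-batch GD on the squared loss recover the exact support from noisy labels.

## 6. Proof Outline

**Reduction (Appendix B).** The warmup is too short for GD to distinguish the $d-k$ irrelevant features. They act as one constant feature, which leaves a perturbed network with $k+1$ features.

**Leaving the kernel regime (Appendix C).** Each increase of the step size can trigger an instability. We control it with a Lyapunov function: the relative entropy to a slightly flatter interpolator, *minus* a multiple of the loss, plus a cubic correction. This function decreases even when the current sharpness exceeds $2/\eta$. It carries GD to a small neighborhood of $\beta^\star$.

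**Capture by the cycle (Appendix D).** Near $\beta^\circ$ we return to the exact $2d$-dimensional dynamics. To leading order, the oscillation amplitude $\xi$ and the total irrelevant weight $m$ obey
$$|\xi'|\gtrapprox|\xi|\,(1+2g+2c_*m-c_0\xi^2),\qquad m'\lessapprox m\,(1+\text{noise}-c_*\xi^2).$$
The condition $\iota<1$ makes $c_*$ positive. Irrelevant weight then feeds the oscillation, and the oscillation removes irrelevant weight faster than the noise restores it.

## 7. Conclusion

On non-centered data, the benefit of a large step size continues well past the point where minima lose stability. In that regime GD computes a sparse estimator that no minimum of the loss can match, and it needs no early stopping.

The result has three limitations. First, the sample size is polynomial in $\kappa$ and $\log d$, with large exponents that we have not optimized. Second, the warmup uses a tiny jitter, although the limiting dynamics do not. Third, signals of a single sign, including the one simulated by Nacson et al., have $\iota>1$ and are not covered.

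## References

- Barrett, D. and Dherin, B. Implicit gradient regularization. ICLR, 2021.
- Berthier, R. Diagonal linear networks and the Lasso regularization path. arXiv:2509.18766, 2025.
- Berthier, R. The multiple timescales of gradient descent on the edge of stability. arXiv:2609.01034, 2026.
- Chen, L. and Bruna, J. Beyond the edge of stability via two-step gradient updates. ICML, 2023.
- Cohen, J., Kaur, S., Li, Y., Kolter, J. Z., and Talwalkar, A. Gradient descent on neural networks typically occurs at the edge of stability. ICLR, 2021.
- Damian, A., Nichani, E., and Lee, J. D. Self-stabilization: The implicit bias of gradient descent at the edge of stability. ICLR, 2023.
- Even, M., Pesme, S., Gunasekar, S., and Flammarion, N. (S)GD over diagonal linear networks. NeurIPS, 2023.
- Gan, E. A bifurcation theory framework for gradient descent on the edge of stability. arXiv:2606.15551, 2026.
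- Ghosh, A., Kwon, S. M., Wang, R., Ravishankar, S., and Qu, Q. Learning dynamics of deep linear networks beyond the edge of stability. arXiv:2502.20531, 2025.
- Jin, C., Ge, R., Netrapalli, P., Kakade, S., and Jordan, M. How to escape saddle points efficiently. ICML, 2017.
- Kuznetsov, Y. *Elements of Applied Bifurcation Theory*. Springer, 2004.
- MacDonald, L., Min, H., Palma, L., Tarmoun, S., Xu, Z., and Vidal, R. Convergence rates for gradient descent on the edge of stability for overparametrised least squares. NeurIPS, 2025.
- MacDonald, L. and Vidal, R. Dynamics of gradient descent with large step size near a manifold of flat minima. arXiv:2607.08380, 2026.
- Muthukumar, V., Vodrahalli, K., Subramanian, V., and Sahai, A. Harmless interpolation of noisy data in regression. IEEE JSAIT, 2020.
- Nacson, M. S., Ravichandran, K., Srebro, N., and Soudry, D. Implicit bias of the step size in linear diagonal neural networks. ICML, 2022.
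- Pillaud-Vivien, L., Reygner, J., and Flammarion, N. Label noise (stochastic) gradient descent implicitly solves the Lasso for quadratic parametrisation. COLT, 2022.
- Qiao, D., Zhang, K., Singh, E., Soudry, D., and Wang, Y.-X. Stable minima cannot overfit in univariate ReLU networks. NeurIPS, 2024.
- Raskutti, G., Wainwright, M., and Yu, B. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. IEEE Trans. Inf. Theory, 2011.
- Sanyal, A., Jacobs, T., and Burkholz, R. Mind the drift: Diagonal linear networks under large learning rates. arXiv:2610.06120, 2026.
- Vaškevičius, T., Kanade, V., and Rebeschini, P. Implicit regularization for optimal sparse recovery. NeurIPS, 2019.
- Woodworth, B. et al. Kernel and rich regimes in overparametrized models. COLT, 2020.
- Zhang, P. and Karbasi, A. Criteria and bias of parameterized linear regression under edge of stability regime. arXiv:2412.08025, 2024.
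- Zhao, P. and Yu, B. On model selection consistency of Lasso. JMLR, 2006.

## A. Proofs of Theorem 4.1 and Proposition 3.1

*Proof of Theorem 4.1.* (i) Put $p_j=2\eta\,\partial_j\mathcal L(\bar\beta)$ and $h_j=2\eta\langle X_j,\Delta\rangle$. Over one period, $u_{\pm,j}$ is multiplied by $(1\mp p_j)^2-h_j^2>0$. This multiplier is at most $1$, since otherwise a nonvanishing coordinate of the trajectory would diverge. It equals $1$ if $u_{\pm,j}\neq0$ on the cycle.

Since $|p_j|<1$, we get $|p_j|\le2\eta\lambda_j$, and $p_j=\mp2\eta\lambda_j$ whenever $\pm\bar\beta_j>0$. These are the optimality conditions for (2).

(ii) Let $z=2\eta\,\theta\circ\theta'\ge0$. Then $w'=z\circ(1-a)$ and $w=z\circ(1-a')$. Subtracting and applying $A$ gives $G(z)\Delta=\Delta$. Let $\mathcal Q$ be the projection orthogonal to the constants. Then
$$\|\mathcal Q\Delta\|^2=\|\mathcal QG(z)^{1/2}\Delta\|^2\le\|\mathcal QG(z)\mathcal Q\|\,\|\Delta\|^2\le\hat\sigma^2\|z\|_1\|\Delta\|^2=t\|\Delta\|^2.$$
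Splitting $\langle X_j,\Delta\rangle$ into its constant and centered parts gives the lower bound. The upper bound is Cauchy–Schwarz. ∎

*Proof of Proposition 3.1.* Almost surely, $y$ lies in the span of no $N-1$ columns. An interpolator satisfies $X(\beta-\beta^\star)=\varepsilon$. With probability at least $1-\delta$, standard Gaussian bounds give
$$\|\mathcal Q\varepsilon\|^2\ge\frac{\tau^2}2,\qquad\|\mathcal QX\|^2\le\frac{9d}N,\qquad\|X^*\varepsilon\|_\infty\le\frac C2\tau\psi\sqrt{1+\mu^2},\qquad\min_j\hat{\mathbb E}x_j\ge\frac\mu2.$$
The first two yield $\|\beta-\beta^\star\|_2^2\ge\tau^2N/(18d)$. We also have $\tau^2/2\le\|\varepsilon\|^2\le\|X^*\varepsilon\|_\infty\|\beta-\beta^\star\|_1$. Finally, testing $G$ on the constant vector shows that the sharpness is at least $4\sum_j|\beta_j|(\hat{\mathbb E}x_j)^2\ge\mu^2\|\beta\|_1$. ∎

## B. Tools for Theorem 5.1

**Conventions.** From here on, $O(\cdot)$ and $\lesssim$ hide factors $\kappa^{O(1)}$, and $c$ denotes positive quantities that are at least $\kappa^{-O(1)}$. We take $C_1$ so large that any hidden factor times $\bar g^{1/4}$ is as small as needed. This also makes $\Pi$ large. We use scales
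$$1/\Pi\gg\vartheta\gg\gamma_0\gg\gamma\gg1/L\gg\nu,$$
each a sufficiently high fixed power of the preceding one. This determines $C_2$ and $C_3$. We choose $C_4$ so that $\psi+1/d+u\ll\nu$. The warmup has $J\lesssim\Pi/\gamma$ stages, so its length $T$ satisfies $\nu T\ll1$.

### B.1. The data

With probability at least $1-\delta/2$,
$$\max_{i,j}|\langle X_i,X_j\rangle-\Sigma_{ij}|\lesssim\psi,\qquad \|X^*(y-X\beta^\circ)\|_\infty\le2.1\,\tau\psi,\qquad\|X(\beta^\circ-\beta^\star)\|^2\le C'k\tau^2\psi^2, \tag{5}$$
with $C'$ absolute. The first bound is Bernstein's inequality, and the third is a $\chi^2_k$ tail bound. For the second, condition on $X$. Entry $j$ is a centered Gaussian whose variance is at most $\tau^2\|X_j-X_i\|^2/N\le2.1\tau^2/N$ for any $i\in S$. We fix data satisfying (5).

On $L^2$ of the population, the operator $\sum_i|\beta_i^\star|\,x_i\otimes x_i$ has the same nonzero spectrum as $\operatorname{diag}|\beta_S^\star|+\mu^2|\beta_S^\star|^{1/2}(|\beta_S^\star|^{1/2})^\top$. Its top eigenvalue is $\Omega\ge(1+\mu^2)\|\beta^\star\|_\infty$. By interlacing, its other nonzero eigenvalues lie in $[\min_S|\beta_i^\star|,\|\beta^\star\|_\infty]$. The eigenvalue equation for the unit top eigenfunction $v^\star$ gives
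$$\mathbb E[x_jv^\star]=q_j\phi_0\quad\text{for all }j,\qquad \mathbb E[\mu v^\star]=\phi_0,\qquad \phi_0^2=\frac{\Omega}{\sum_i|\beta_i^\star|q_i^2}\ge c. \tag{6}$$

### B.2. The reduced network

The *reduced network* has the $k+1$ population features $x_i$ for $i\in S$ and $x_0\equiv\mu$. Its label is $x^\top\beta^\star$, and its Gram matrix has eigenvalues at least $c$. Its weights are $w_{\pm,i}$ for $i\in S$, together with $w_{\pm,0}=\sum_{j\notin S}w_{\pm,j}$. We mark its quantities with tildes.

**Lemma B.1.** *During the warmup, as long as $\|w\|_1\lesssim1$ and $\|a\|_\infty\le1/2$,*
$$\tilde w'=\tilde w\circ(1-\tilde a)^2\circ e^{\pi}\quad\text{with}\quad\|\pi\|_\infty\le\nu. \tag{7}$$
*Moreover, $\|a\|_\infty\le\|\tilde a\|_\infty+\nu$ and $\big|\|G(w)\|-\|\tilde G(\tilde w)\|\big|\le\nu$.*

*Proof.* Let $\hat w$ be the largest weight of a feature outside $S$. By (5), each entry of $a$ differs from the corresponding entry of $\tilde a$ by $O(\psi+\hat w)$. The weights $w_{+,j}$ with $j\notin S$ start equal, and by induction their multipliers agree up to a factor $e^{2\nu}$. The same holds for the weights $w_{-,j}$. Since $\nu T\ll1$, we get $\hat w\lesssim1/d$, which closes the induction.

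For the last claim, write $\|G(w)\|=\|W^{1/2}A^*AW^{1/2}\|$ with $W=\operatorname{diag}(w)$. Passing to the reduced features changes this matrix by $O(\psi\|w\|_1+\hat w)$ in norm. ∎

All bounds below imply the hypotheses of this lemma. By induction on time, it applies throughout the warmup, and $\theta_t>0$ always.

### B.3. GD does not rest at unstable points

For $\chi\in\{\gamma^2/2,\ \bar g/2\}$, let $\ell=\lceil\Pi^2/\chi\rceil$. Call a time $t$ *$\chi$-quiet* if steps $t,\dots,t+\ell-1$ lie in one stage and $\sum_{n=t}^{t+\ell-1}\|a_n\|_\infty\le10^{-3}/\ell$. The next lemma adapts the coupling argument of Jin et al. (2017). It is the only use of the jitter.

**Lemma B.2.** *With probability at least $1-\delta/2$, every $\chi$-quiet time $t$ with $\theta_t>0$ and $\|w_t\|_1\le\Pi$ satisfies $\|G(w_t)\|<1+\chi$.*

*Proof.* Condition on such a $\theta_t$ with $\|G(w_t)\|\ge1+\chi$. Let $v$ be a unit top eigenvector of $G(w_t)$. Put $W=\operatorname{diag}(w_t)$, $F=W^{1/2}A^*AW^{1/2}$ and $\rho=\|I-2F\|=2\|F\|-1$.

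Take two quiet continuations whose jitters differ by $hA^*v$ at step $t$ and agree afterwards. Let $x_n$ be $W^{1/2}$ times the difference of their vectors $\log\theta_n$. By the mean value theorem,
$$x_{n+1}=(I-2D_nFD_n')\,x_n\qquad(t<n<t+\ell),$$
where $D_n$ and $D_n'$ are diagonal with entries within $1/(100\ell)$ of $1$. Each factor is within $\rho/(4\ell)$ of $I-2F$. The product of the factors is therefore within $(e^{1/4}-1)\rho^{\ell-1}$ of $(I-2F)^{\ell-1}$.

The vector $x_{t+1}$ is a top eigenvector of $F$ with norm at least $|h|$. Hence $\frac12\rho^{\ell-1}|h|\le\|x_{t+\ell}\|\le\sqrt\Pi$, which gives $|h|\le h_0:=4\sqrt\Pi\,e^{-\Pi^2/2}$.

Fix the later jitters and integrate along lines in direction $A^*v$ through the cube $[-u,u]^{2d}$. The probability of being quiet is at most $h_0\|A^*v\|_1/(2u)\le\delta/(4T)$. A union bound over $t$ and $\chi$ finishes the proof. ∎

We assume this event from now on.

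## C. The Warmup Reaches a Neighborhood of the Signal

In this appendix we work in the reduced network and drop the tildes. Its interpolators are the vectors $w^\star+(b,b)$ with $b\ge0$, where $w^\star=2\eta(\beta^\star_+,\beta^\star_-)$. We have $\|G(w^\star)\|=\eta/\eta^\star$. Testing on the constant function gives $\mu^2\|z\|_1\le\|G(z)\|$ for all $z\ge0$. Define
$$D(z,w)=\sum_i\big(z_i\log(z_i/w_i)-z_i+w_i\big).$$

**Lemma C.1.** *Let $z$ be an interpolator with $\|G(z)\|\le1-\chi$. Suppose $D(z,w)\le E$ at some time, where $E\le c\chi$ and $\nu L\le cE$ for a small enough $c$. Then for the rest of that stage, $D(z,w_t)\le15E$ and $\sum_t\|r_t\|^2\le6E/\chi$.*

*Proof.* Write $D=D(z,w)$, and suppose $D\le c$. We have $D\ge\sum_i(w_i-z_i)^2/(2\max(w_i,z_i))$. Cauchy–Schwarz then gives $\|w-z\|_1\lesssim\sqrt D$ and
$$\|r\|^2=\|A(w-z)\|^2\le2\,\|G(\max(w,z))\|\,D\le3D.$$
Define
$$H=\sum_i\big(\tfrac12w_i+\tfrac23z_i\big)a_i^3,\qquad V=D-\tfrac14\|r\|^2+\tfrac12H.$$
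Since $|H|\lesssim\|r\|^3$, we have $D/5\le V\le2D$.

Expanding the logarithm in (7) gives
$$D'-D=-2\|r\|^2+\langle r,G(w)r\rangle+\langle r,G(z)r\rangle+\tfrac23\sum_i z_ia_i^3+O(\|r\|^4+\nu).$$
In particular, $D'\lesssim D+\nu$. Also $r'=r-2G(w)r+A(w\circ a^2)+O(\nu)$. Taking the inner product with $r$ and writing $\bar r=(r+r')/2$,
$$\langle r,G(w)r\rangle=\|r\|^2-\|\bar r\|^2+\tfrac14\big(\|r'\|^2-\|r\|^2\big)+\tfrac12\sum_i w_ia_i^3+O(\nu).$$
Substituting eliminates $G(w)$:
$$V'-V=-\langle r,(I-G(z))r\rangle-\|\bar r\|^2+\tfrac12(H+H')+O(\|r\|^4+\nu).$$
Since $a+a'=2A^*\bar r$ and $\|w'-w\|_1\lesssim\|r\|+\nu$, we have $|H+H'|\lesssim\|\bar r\|\|r\|^2+\|r\|^4+\nu$. Young's inequality now gives
$$V'-V\le-\chi\|r\|^2+O(\|r\|^4+\nu).$$
While $D\le15E$, the right side is at most $-\frac\chi2\|r\|^2+O(\nu)$. By induction, $V_t+\frac\chi2\sum_{n<t}\|r_n\|^2\le3E$, which gives both claims. ∎

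Call $w$ *$\chi$-settled* if some interpolator $z$ has $D(z,w)\le\chi^2$ and $\|G(z)\|\le1+\chi$.

**Lemma C.2.** *Let $\eta\le(1-\gamma_0)\eta^\star$ and $\chi\in[\gamma^2,3\gamma]$. If $w$ is $\chi$-settled, then for the rest of the stage $w_t$ is $O(\chi/\gamma_0)$-settled and $\sum_t\|r_t\|^2\le1$.*

*Proof.* Let $z$ be the witness. Put $s=2\chi/\gamma_0$ and $\hat z=(1-s)z+sw^\star$. Then $\|G(\hat z)\|\le1-\chi$ and $(1-s)z\le\hat z\le z$. We use the identity
$$D(\hat z,w)=D(z,w)+D(\hat z,z)+\sum_i(z_i-\hat z_i)\log(w_i/z_i).$$
Here $D(\hat z,z)\le s^2\|z\|_1$. The last sum is at most $\frac12s^2\|z\|_1+D(z,w)$, because $sx\le\frac12s^2+e^x-1-x$ for $x\ge0$. So $D(\hat z,w)\lesssim(\chi/\gamma_0)^2\ll\chi$, and Lemma C.1 applies to $\hat z$. ∎

**Lemma C.3.** *Every stage with $\eta\le(1-\gamma_0)\eta^\star$ ends $\gamma$-settled. At the end of the last such stage, $\|w-w^\star\|_1\lesssim\gamma_0$.*

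*Proof.* Any $w$ can be turned into an interpolator $z$ by increasing one weight of each $\pm$ pair by $O(\|r\|)$. This gives
$$\|z-w\|_1\lesssim\|r\|,\qquad D(z,w)\lesssim\|r\|\log\big(2+1/\min_iw_i\big). \tag{8}$$
Initially $\|r\|+\|w\|_1\lesssim\gamma^3$ and $\min_i w_i\ge e^{-O(\Pi)}$, so $w_0$ is $\gamma$-settled. Raising the step size multiplies $w$ and its witness by $1+\gamma$. By induction, each stage therefore starts $3\gamma$-settled and has $\sum_t\|r_t\|^2\le1$.

By (7), a step multiplies $w_{+,i}w_{-,i}$ by at least $(1-a_i^2)^2e^{-2\nu}$. So each stage reduces this product by at most a factor $e^{O(1)}$. Since $\|w\|_1\lesssim1$, the logarithm in (8) stays $O(\Pi/\gamma)$.

Take $\chi=\gamma^2/2$ in Lemma B.2. Some block of $\ell$ steps in the stage has $\sum\|r_t\|^2\le2\ell/L$. Because $L\gg\ell^4$, the first time in this block is quiet. Lemmas B.1 and B.2 give $\|G(w)\|\le1+\gamma^2/2+\nu$ at that time, and (8) shows that $w$ is then $\gamma^2$-settled. By Lemma C.2 the stage ends $O(\gamma^2/\gamma_0)$-settled, hence $\gamma$-settled.

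In the last such stage, $\|G(w^\star)\|\ge1-2\gamma_0$. Test its final witness $z=w^\star+(b,b)$ on $v^\star$. By (6), $1+\gamma\ge1-2\gamma_0+2\phi_0^2\|b\|_1$, so $\|b\|_1\lesssim\gamma_0$. Finally, $\|w-z\|_1\lesssim\gamma$. ∎

## D. Convergence to the Sparse Cycle

### D.1. Local coordinates

We return to the true network. Let $I$ index the $k$ columns $s_iX_i$ of $A$, and let $I^c$ index the rest. Let $\mathcal P$ be the projection onto the span of $A_I$, and put $\Gamma=A_I^*A_I$. For $j\in I^c$, write $A_j=A_IM_j+B_j$ with $\mathcal PB_j=0$.

Write the current step size as $\eta=(1+\hat g)\eta^\circ$, and let $z=2\eta|\beta^\circ|$, placed on $I$. Then $G(z)$ has top eigenvalue $1+\hat g$, with a unit eigenvector $v$ that does not depend on $\hat g$. By Section B.1, its other nonzero eigenvalues lie in $[c,1-c]$. Put $\phi=A^*v$ and
$$c_0=(\phi_I^2)^\top\Gamma^{-1}\phi_I^2+2\eta^\circ\sum_{i\in I}|\beta_i^\circ|\phi_i^4,\qquad c_j=\phi_j^2-M_j^\top\phi_I^2,\qquad c_*=\min_{j\in I^c}c_j .$$

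By (5) and the spectral gap, these are within $O(\psi)$ of their population values, which follow from (6):

- If $A_j=-A_i$ with $i\in I$, then $c_j=2\phi_i^2$.
- If $A_j=\pm X_l$ with $l\notin S$, the population values are $M_j=\pm s/(k+\mu^{-2})$ and $c_j=\phi_0^2\big(1\mp\sum_i s_iq_i^2/(k+\mu^{-2})\big)$.

Consequently,
$$c_*=\phi_0^2(1-\iota)+O(\psi),\qquad \frac{\phi_0^2}{2\eta^\circ c_0}=b^\star+O(\psi). \tag{9}$$

Let $h$ be the vector in the range of $\mathcal P$ with $A_I^*h=-\phi_I^2/2$. As in the normal form of a flip bifurcation (Kuznetsov, 2004), define analytic coordinates $(\xi,e)$ near $0$ by
$$p:=\mathcal Pr=\xi v+\xi^2h+e,\qquad e\perp v.$$
Define also
$$m=\sum_{j\in I^c}w_j,\qquad \hat m=\sum_{j\in I^c}w_j\prod_{i\in I}(w_i/z_i)^{-M_{ij}},\qquad \nu^\circ=2\eta\|X^*(y-X\beta^\circ)\|_\infty .$$
Each product equals $1+O(\|p\|+m)$, so $\hat m$ is a slightly corrected version of $m$.

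**Lemma D.1.** *Let $\bar\xi=2\sqrt{\bar g/c_0}$. Suppose $|\hat g|\le\bar g$, $|\xi|\le\bar\xi$ and $\|e\|+m\lesssim\bar g$. Put $f=m(|\xi|+m+\nu^\circ)+u$, where $u=0$ after the warmup. Then*
$$\xi'=-\xi\Big(1+2\hat g+2\sum_{j\in I^c}c_jw_j-c_0\xi^2+O\big(|\xi|(\xi^2+|\hat g|+m)+\|e\|\big)\Big)+O\big(\|e\|^2+m(m+\nu^\circ)+u\big), \tag{10}$$
$$\|e'\|\le(1-c)\|e\|+O(\bar\xi\xi^2+f), \tag{11}$$
$$\hat m'\le\hat m\big(1-0.9c_*\xi^2+3\nu^\circ+O(\|e\|^2+m^2+u)\big)-\|Bw_{I^c}\|^2. \tag{12}$$

*Proof.* In this proof, products of vectors are entrywise. We have $p=A_Ix$ with $x=w_I-z+Mw_{I^c}$, and $a_I=A_I^*p$. For $j\in I^c$,
$$a_j=M_j^\top a_I+b_j,\qquad b_j=\langle B_j,Bw_{I^c}\rangle-2\eta\langle A_j,y-X\beta^\circ\rangle=O(m+\nu^\circ).$$
Projecting the update gives
$$p'=\Phi(p)-2\sum_{j\in I^c}w_j\big[\langle A_j,p\rangle\mathcal PA_j-A_I(M_ja_I)\big]+O\big(m(\|p\|^2+m+\nu^\circ)+u\big), \tag{13}$$
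where $\Phi$ is the GD map on the true support:
$$\Phi(p)=p-2G(z)p+A_I\big(za_I^2-2xa_I+xa_I^2\big).$$
At $p=\xi v$, the $v$-component of the bracket in (13) is $c_j\xi$.

Up to $O(\|e\|)$, we have $a_I=\xi\phi_I-\frac12\xi^2\phi_I^2$ and $x=\xi z\phi_I/(1+\hat g)-\frac12\xi^2\Gamma^{-1}\phi_I^2$. Also $-2G(z)h=A_I(z\phi_I^2)$. Substituting,
$$\Phi(p)=-(1+2\hat g)\xi v+\xi^2h+(I-2G(z))e+\xi^3A_I\big(z\phi_I^3+\phi_I\,\Gamma^{-1}\phi_I^2\big)+O\big(\xi^4+|\hat g|\xi^2+|\xi|\|e\|+\|e\|^2\big). \tag{14}$$
The $v$-component of the cubic term is $(c_0+O(\hat g))\xi^3$. On the range of $\mathcal P$, orthogonally to $v$, the operator $I-2G(z)$ has norm at most $1-c$. Let $\xi_1$ be the main term of (10). Replacing $\xi^2h$ by $\xi_1^2h$ in (14) costs $O(\xi^2(\xi^2+|\hat g|+m))$. Reading off the coordinates of $p'$ gives (10) and (11).

For (12), the logarithm of the $j$th term of $\hat m$ changes by
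$$2\log(1-a_j)-2\sum_iM_{ij}\log(1-a_i)+O(u)=-2b_j-c_j\xi^2+O\big(|\xi|^3+|\xi|\|e\|+\|e\|^2+\|p\||b_j|+b_j^2+u\big).$$
The terms linear in $a_I$ have canceled. Exponentiate and sum over $j$. The terms $-2b_j$ contribute at most $-2\|Bw_{I^c}\|^2+2\nu^\circ\hat m+O(m^2(\|p\|+m))$. Young's inequality absorbs the cross terms. ∎

Put $\omega=\bar g^{1/4}$, so that $\bar\xi\ll\omega\ll1$. By (10), $\xi'^2\ge(1-O(\bar g))\xi^2-O(\bar\xi(\|e\|^2+f))$. Combining this with (11), for $\omega'\in\{\omega/2,\omega\}$ the quantity $Y=\|e\|-\omega'\xi^2$ satisfies
$$Y'\le(1-c)Y-c\,\omega\xi^2+O(f). \tag{15}$$

### D.2. Proof of Theorem 5.1

**Step 1: GD stays near the signal.** Let $\bar m$ be $\gamma_0$ times a large fixed power of $\kappa$. We claim that from the last time in Lemma C.3 until the warmup ends,
$$|\xi|\le\bar\xi,\qquad\|e\|\le\tfrac\omega2\xi^2+\bar m,\qquad\hat m\le\bar m. \tag{16}$$
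These bounds hold initially by Lemma C.3. We check that one step preserves each with some room.

The map $x\mapsto x(1+2\bar g-c_0x^2)$ increases on $[0,\bar\xi]$. So (10) gives
$$|\xi'|\le(1-2\bar g)\bar\xi+O(\omega\bar\xi^3+\bar m)\le(1-\bar g)\bar\xi.$$
Since $f\lesssim\bar\xi\bar m$, (15) with $\omega'=\omega/2$ gives $Y'\le(1-c)\bar m$.

If $\hat m\le\bar m/2$, then (12) gives $\hat m'\le0.6\,\bar m$. Suppose instead that $\hat m>\bar m/2$. By (7), the reduced products $w_{+,i}w_{-,i}$ have at most doubled since the time of Lemma C.3. So the wrong-sign weights on $S$ and $\min(w_{+,0},w_{-,0})$ are still $O(\gamma_0)$. Hence $|w_{+,0}-w_{-,0}|\ge\bar m/4$. The lower bound on the reduced Gram matrix, together with (5), now gives $\|Bw_{I^c}\|^2\ge c\bar m^2$. Then (12) yields $\hat m'\le(1-c\bar m)\bar m$.

A change of stage moves each quantity by $O(\gamma)$, which fits in the room obtained. This proves (16).

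**Step 2: the oscillation starts.** In the last stage, $\hat g=\bar g$. Take $\chi=\bar g/2$ in Lemma B.2, and suppose $\|p\|<\vartheta$ during the first $\ell$ steps of this stage. Then $\|a\|_\infty\lesssim\vartheta$ throughout, so the first step is quiet. At that step $\|G(w)\|\ge1+\bar g-O(\vartheta)$, which contradicts the lemma.

So by (16), $|\xi|\ge\vartheta/2$ within $\ell$ steps. From then on, (10) gives $|\xi'|\ge(1+\bar g/4)|\xi|$ when $c_0\xi^2\le1.5\bar g$, and $|\xi'|\ge(1-3\bar g)|\xi|$ otherwise. The warmup therefore ends with $c_0\xi^2\ge1.4\bar g$.

**Step 3: an invariant region for plain GD.** Passing to the final step size multiplies $p$ and $\hat m$ by a factor in $[1-\bar g,1]$. It multiplies $\xi$ and $e$ by the same factor, up to $O(\bar g\xi^2)$. With $K=2c_0/c_*$, the state is then in
$$\mathcal R=\big\{\,g/c_0\le\xi^2\le\bar\xi^2,\quad\|e\|\le\omega\xi^2,\quad\hat m\le\min(K\xi^2,\bar m)\,\big\}.$$
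By (3), (5) and (9), $\nu^\circ\le c_*g/(4c_0)$. So on $\mathcal R$, (10) and (12) become
$$-\xi'/\xi=1+2g+2\sum_{j\in I^c} c_jw_j-c_0\xi^2+O(\omega\xi^2),\qquad \hat m'\le(1-0.1c_*\xi^2)\,\hat m. \tag{17}$$
Each constraint of $\mathcal R$ is preserved:

- The bound $|\xi|\le\bar\xi$ persists as in Step 1, and $\hat m$ decreases.
- If $c_0\xi^2\le1.5g$, then $|\xi|$ increases. Otherwise $|\xi'|\ge(1-5\bar g)|\xi|$ keeps $c_0\xi'^2\ge g$.
- If $\hat m\ge K\xi^2/2$, then $2\sum_j c_jw_j\ge1.8c_0\xi^2$, so $|\xi|$ increases. Otherwise the factor of two leaves enough room for $\hat m'\le K\xi'^2$.
- Since $f\lesssim|\xi|^3$, (15) with $\omega'=\omega$ preserves $\|e\|\le\omega\xi^2$.

Thus GD stays in $\mathcal R$ forever, and $m_t\to0$ at a linear rate.

**Step 4: convergence.** As $m_t\to0$, (17) shows that eventually $c_0\xi_t^2=2g(1+O(\omega))$. The iterates then alternate between the convex sets
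$$\mathcal B_\pm=\{\,\pm\xi>0,\quad1.8g\le c_0\xi^2\le2.2g,\quad c_0\|e\|\le3\omega g\,\}.$$
By (10) and (11) with $m=u=0$, the map $\Phi$ sends $\mathcal B_\pm$ into $\mathcal B_\mp$.

The expansion (14) also holds for complex $(\xi,e)$. Apply Cauchy's estimates to its remainder, with radius of order $\sqrt g$ in $\xi$ and $\omega g$ in $e$. On $\mathcal B_\pm$ this gives
$$|\partial_\xi\xi'|\le1-3g,\qquad\|\partial_e\xi'\|\lesssim\sqrt g,\qquad\|\partial_\xi e'\|\lesssim g,\qquad\|\partial_ee'\|\le1-c.$$
So $\Phi$ contracts the norm $|\xi|+g^{1/4}\|e\|$ by a factor $1-2g$. It has a unique orbit of period two in $\mathcal B_+\cup\mathcal B_-$.

By (13), the true update differs from $\Phi$ by $O(m_t)$. Hence $p_t$ converges to that orbit at a linear rate. So does $w_t$, because $w_I=z+x-Mw_{I^c}$, and so does $\theta_t>0$. In the limit, $w_{I^c}=0$ and $w_I=z+O(\sqrt g)>0$. This proves parts 1 and 2.

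**Step 5: penalty and risk.** No coordinate of $\theta_t$ ever vanishes, so Theorem 4.1 applies. On the cycle,
$$2\eta\Delta=\tfrac12(p-p')=\pm\sqrt{2g/c_0}\,\big(v+O(\omega)\big).$$
By (2), (6) and (9),
$$\lambda_j=(1+O(\omega))\,\frac{g\,q_j^2\phi_0^2}{2\eta c_0}=(1+O(\omega))\,\lambda q_j^2,$$
which proves part 3.

The optimality conditions on $S$ read $X_S^*X_S(\bar\beta-\beta^\circ)_S=-(s_i\lambda_i)_{i\in S}$. By (5), $X_S^*X_S\succeq0.9\,\Sigma_{SS}\succeq0.9\,I$. Hence $\|X(\bar\beta-\beta^\circ)\|^2\le2k\zeta^4\lambda^2$. By (3) and (5), also $\|X(\beta^\circ-\beta^\star)\|^2\le C'k\lambda^2$. Finally, $\bar\beta-\beta^\star$ is supported on $S$, so $\mathcal E(\bar\beta)\le\|X(\bar\beta-\beta^\star)\|^2$. This proves part 4. ∎
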